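# Predicate Selection for Conjunctions of Thresholds: Two-Class Entropy and Squared Error in $\tilde O(n^{D/2})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Lloyd recommended accuracy as a predicate selection function because they expected the most accurate predicate to be cheaper to find than the one of least entropy. We examine this expectation for conjunctions of a fixed number $D\ge2$ of threshold tests on $n$ unweighted examples. With two classes or one real target, an exact randomized algorithm finds the best conjunction under entropy, the Gini index or squared error in expected time $n^{D/2}\,\mathrm{polylog}\,n$. Up to logarithmic factors, this is the bound known for accuracy. For axis-parallel rectangles the exponent becomes 2, where earlier methods give 8/3 for classification and 3 for regression. With $O(\log n)$ classes the expectation is correct: for two thresholds, accuracy takes near-linear time, while entropy and the Gini index need near-quadratic time under the randomized Strong Exponential Time Hypothesis.

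## 1 Introduction

In this paper, we ask how the cost of splitting a node of a decision tree depends on the predicate selection function. Ng and Lloyd [16] argued for accuracy on the grounds that it makes large predicate spaces cheaper to search than entropy does. They noted that this conclusion rests on an unproved assumption. We give two answers for conjunctions of a fixed number $D\ge 2$ of threshold tests, with $n$ unweighted examples.

The first and main answer is for two-class learning and for regression with one target. There are about $n^D$ predicates, and the most accurate can be found in $\tilde O(n^{D/2})$ time [7]. (The notation $\tilde O$ hides a power of $\log n$ and constants, both depending on $D$.) The standard way to optimize entropy or squared error exactly is to solve a weighted accuracy problem about once for each vertex of the ROC convex hull [2, 11]. This hull has $O(n^{2/3})$ vertices for two classes and $O(n)$ for regression. In Sections 3–5 we compute the *entire* hull in $\tilde O(n^{D/2})$ expected time. Table 1 shows the effect.

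**Table 1.** Time to find an exactly optimal predicate, omitting logarithmic factors

| Predicates | Accuracy | Two-class entropy or Gini, by [2, 7, 11] | Squared error, by [2, 7, 11] | All of these, this paper |
|---|---|---|---|---|
| Two thresholds | $n$ | $n^{5/3}$ | $n^2$ | $n$ |
| Rectangles | $n^2$ | $n^{8/3}$ | $n^3$ | $n^2$ |
| $D$ thresholds | $n^{D/2}$ | $n^{D/2+2/3}$ | $n^{D/2+1}$ | $n^{D/2}$ |

The second answer, in Section 6, is for many classes. With two thresholds and $O(\log n)$ classes, no algorithm for entropy or the Gini index improves polynomially on exhaustive search, assuming the randomized Strong Exponential Time Hypothesis (SETH). Accuracy still takes near-linear time.

Both results concern the worst-case cost of choosing one predicate. They say nothing about the quality of the resulting tree.

We begin with the predicate space.

## 2 Conjunctions of Thresholds

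Each of the $n\ge2$ examples has a real label and $D$ numerical features $x_1,\dots,x_D$. The features may be computed from a structured individual using background knowledge. For two classes, the labels are 0 and 1. The predicates are

$$x_1\le\theta_1\ \wedge\ \cdots\ \wedge\ x_D\le\theta_D\qquad(\theta\in\mathbb R^D).$$

Lower bounds are obtained by negating features, so axis-parallel boxes in $\mathbb R^d$ are included with $D=2d$. Lowering a threshold gives a refinement in the sense of [16]. Arithmetic operations and comparisons have unit cost.

Sort the examples by each feature, breaking ties arbitrarily, and let $\rho_j(e)\in\{1,\dots,n\}$ be the rank of example $e$ in dimension $j$. Let $R$ be the power of two with $n<R^2\le4n$, and put $N=R^2$. A *point* is an element $p$ of $\{0,\dots,N-1\}^D$. It *covers* $e$ if $\rho_j(e)\le p_j$ for all $j$.

A position is *admissible* in dimension $j$ if it equals the number of examples with $x_j\le\theta$ for some real $\theta$. A point is admissible if all its coordinates are. The admissible points induce exactly the same partitions as the predicates.

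**Definition 1.** Let $k(p)$ be the number of examples covered by $p$, and $s(p)$ the sum of their labels. The *profile* of $p$ is $z(p)=(k(p),s(p))$. The *hull* $\mathcal H$ is the convex hull of the profiles of all admissible points.

Since $k$ takes at most $n+1$ values, $\mathcal H$ has at most $2n+2$ vertices. Let $Y$ be the sum of all the labels. Then $(0,0)$ and $(n,Y)$ are profiles of admissible points.

**Definition 2.** Let $\varphi$ be concave on an interval containing the labels. The *gain* of a profile is

$$G_\varphi(k,s)=n\,\varphi\Big(\frac Yn\Big)-k\,\varphi\Big(\frac sk\Big)-(n-k)\,\varphi\Big(\frac{Y-s}{n-k}\Big),$$

where a term with multiplier zero is omitted.

**Example 3.** For two classes, $\varphi(u)=\min\{u,1-u\}$ gives accuracy, $\varphi(u)=2u(1-u)$ gives the Gini index, and the binary entropy function gives information gain. For regression, $\varphi(u)=-u^2$ gives the reduction in squared error. The function $Acc^*$ of [16] maximizes accuracy and breaks ties by entropy. ◀

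The following fact is standard.

**Proposition 4.** *Every gain is maximized over the admissible profiles at a vertex of $\mathcal H$. The same holds when ties are broken by a second gain.*

*Proof.* The map $(k,s)\mapsto k\varphi(s/k)$ is concave, so every gain is convex. Write an optimal profile as a convex combination of vertices with positive coefficients. All these vertices maximize the first gain, and one of them is at least as good as that profile under the second. □

We use range trees [4] throughout. After $\tilde O(n)$ preprocessing, they give the number and the label sum of the examples in any product of rank ranges in $\tilde O(1)$ time.

## 3 Searching a Separable Box

The hull will be built by testing the profiles against a tentative boundary. For this purpose, fix a convex function $g:\{0,\dots,n\}\to\mathbb R$, given as a table, and put

$$F(p)=s(p)+g(k(p)).$$

Let $\sigma_t=g(t+1)-g(t)$ for $t<n$, and $\sigma_n=\sigma_{n-1}$. These slopes are nondecreasing, and

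$$g(k)\ge g(t)+\sigma_t(k-t)\qquad(0\le k,t\le n).\tag{1}$$

In this section we maximize $F$ over regions of a simple kind. We start by varying one coordinate.

A *dyadic interval* is a subset $\{i\ell,\dots,(i+1)\ell-1\}$ of $\{0,\dots,N-1\}$, where $\ell$ is a power of two. Unless stated otherwise, *interval* means a dyadic interval of length at most $R$. Each interval belongs to a specified dimension.

**Definition 5.** Let $J$ be an interval in dimension $j$. An example $e$ *meets* $J$ if $\rho_j(e)\in J$. It *splits* $J$ if also $\rho_j(e)>\min J$. The *active set* $A(J,p)$ consists of the examples that split $J$ and satisfy $\rho_i(e)\le p_i$ for all $i\ne j$.

Let $A=A(J,p)$. For $x\in J$, let $k_A(x)$ and $s_A(x)$ be the number and the label sum of the examples $e\in A$ with $\rho_j(e)\le x$. Moving $p_j$ from $\min J$ to $x$ adds $(k_A(x),s_A(x))$ to the profile.

If $J$ contains an admissible position, we define two choices:

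- $\mathrm{lin}(J,A,t)$, for $0\le t\le n$, is the largest admissible $x\in J$ maximizing $s_A(x)+\sigma_tk_A(x)$;
- $\mathrm{cvx}(J,A,t)$, for $0\le t\le n-|A|$, is the largest admissible $x\in J$ maximizing $s_A(x)+g(t+k_A(x))$.

If $x<x'$, then $k_A(x)\le k_A(x')$. In either objective, the advantage of $x'$ over $x$ is therefore nondecreasing in $t$. Hence both choices are nondecreasing in $t$.

Let $\tau(J,A)$ be the least $t$ for which $\mathrm{lin}(J,A,t)$ lies in the right half of $J$. Put $\tau(J,A)=\infty$ if there is no such $t$ or if $|J|=1$. Observe that $\tau(J,\emptyset)\in\{0,\infty\}$.

**Proposition 6.** *After $\tilde O(R^D)$ preprocessing, both choices can be computed from $J$, $p$ and $t$ in $\tilde O(1)$ time. For $D=2$, this holds for dyadic intervals of every length up to $N$.*

*Proof.* The set $A(J,p)$ is determined by a key of $D-1$ numbers. For each $i\ne j$, the key records how many of the examples splitting $J$ have $\rho_i(e)\le p_i$. There are at most $|J|^{D-1}$ keys. Using sorted lists of these ranks, we can pass from a point to its key, or from a key to a representative point, in $\tilde O(1)$ time.

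For every interval and key, store $\tau(J,A)$ and the corresponding threshold for $\mathrm{cvx}$. Summing over powers of two $\ell\le R$, the number of entries is at most

$$D\sum_\ell \frac N\ell\,\ell^{D-1}=O(R^D\log N).$$

For $D=2$, the same bound holds with $\ell\le N$.

A query compares $t$ with the stored threshold and descends into the indicated half of $J$. For $\mathrm{lin}$, the argument $t$ is unchanged. For $\mathrm{cvx}$, a descent into the right half $J_1$ replaces $t$ by $t+k_A(\min J_1)$, which is at most $n-|A(J_1,p)|$. Each step takes $\tilde O(1)$ time.

Fill the table in order of increasing length. Each threshold is found by binary search on $t$. A step of that search queries the two halves and compares their answers, ignoring a half with no admissible position. Each entry thus takes $\tilde O(1)$ time. □

**Definition 7.** A *frame* on a set $S$ of dimensions is a choice of an interval $I_j$ for each $j\in S$. A *box* is a frame on all $D$ dimensions, identified with $\prod_jI_j$. Two distinct dimensions of a frame are *linked* if one example splits both their intervals. A dimension linked to no other is *isolated*. A box is *separable* if all its dimensions are isolated.

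Let $B$ be separable, with lowest corner $B^-$ and highest corner $B^+$. An example that splits $I_j$ splits no other $I_i$, so each of its other tests has a constant outcome on $B$. For $J\subseteq I_j$, the set $A(J,p)$ is therefore the same for all $p\in B$. Call it $A(J,B)$. Writing $A_j=A(I_j,B)$, we have

$$z(p)=z(B^-)+\sum_j\big(k_{A_j}(p_j),\,s_{A_j}(p_j)\big)\qquad(p\in B).\tag{2}$$

The *mass* of $B$ is $m(B)=k(B^+)-k(B^-)=\sum_j|A_j|$.

Figure 1 maximizes $F$ on a separable box. It treats one chosen dimension $h$ exactly and linearizes $g$ for the others.

```
function SolveBox(B, h) returns an admissible point of B maximizing F;
input: B, a separable box with an admissible point; h, a dimension;

t := k(B⁻);
while t ≤ k(B⁺) do
    for each j ≠ h do p_j := lin(I_j, A_j, t);
    p_h := min I_h;
    p_h := cvx(I_h, A_h, k(p));
    record p;
    t := least t' > t with lin(I_j, A_j, t') ≠ p_j for some j ≠ h,
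         or ∞ if there is none;
return a recorded point with the largest F;
```

**Fig. 1.** Algorithm for searching a separable box

**Definition 8.** An *event* of $(B,h)$ is an interval $J\subseteq I_j$, in a dimension $j\ne h$, such that

$$k(B^-)<\tau(J,A(J,B))\le k(B^+).$$

The active set of an event is necessarily nonempty.

**Proposition 9.** *SolveBox is correct. It takes $\tilde O(1+E)$ time, where $E$ is the number of events of $(B,h)$.*

*Proof.* Let $p^*$ be an optimal admissible point of $B$, and put $t=k(p^*)$. Form $p'$ from $p^*$ by replacing coordinate $j$ with $\mathrm{lin}(I_j,A_j,t)$ for every $j\ne h$. By (2), $s(p')+\sigma_tk(p')\ge s(p^*)+\sigma_tt$. By (1),

$$F(p')\ge s(p')+g(t)+\sigma_t(k(p')-t)\ge F(p^*).$$

Since $k(B^-)\le t\le k(B^+)$, some iteration uses the coordinates $p'_j$ for $j\ne h$. That iteration then chooses the best coordinate in dimension $h$, so it records an optimal point.

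An iteration takes $\tilde O(1)$ time, because the next $t$ can be found by binary search. If $\mathrm{lin}(I_j,A_j,t)\ne\mathrm{lin}(I_j,A_j,t-1)$, the two descents diverge at an interval whose threshold is $t$. So each iteration after the first has its own event. □

A single box can have on the order of $R$ events. We next choose the boxes and their directions so that the total is small.

## 4 A Cover with Few Events

The idea is as follows. Slide a box in direction $h$, keeping its other intervals fixed. The active sets in the other dimensions only grow, so few different thresholds $\tau$ ever occur. Meanwhile the range $[k(B^-),k(B^+)]$ moves upwards. If it keeps moving by a constant fraction of its length, each threshold falls inside it only a bounded number of times. The difficulty is to cover every point by separable boxes that lie on few such rows.

Call an interval *long* if its length is $R$, and *short* otherwise. We use the same words for the dimension carrying it. If $I$ is short, let $\hat I$ be the interval of twice its length that contains it. If $I$ is long, let $\hat I=I$.

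**Definition 10.** A frame is *anchored* if it can be built from the empty frame by the following moves.

(a) Add a dimension with a long interval.

(b) Add two dimensions $i,j$ such that one example meets both $\hat I_i$ and $\hat I_j$.

(c) Add a dimension $j$ such that one example meets both $\hat I_j$ and the long interval containing $I_i$, for some $i$ already present.

An example meets $\hat I$ for only $O(\log N)$ intervals $I$ in each dimension. The three moves therefore have $O(R)$, $\tilde O(R^2)$ and $\tilde O(R)$ outcomes respectively. Hence there are $\tilde O(R^{|S|})$ anchored frames on $S$, and they can be listed in that time.

**Definition 11.** A *tube* in direction $h$ is a frame on all dimensions except $h$, of one of two types. It has a *budget* $\beta$, and a set of *candidate* boxes obtained by adding an interval $I_h$.

1. The frame is anchored. Here $\beta=R$, and $I_h$ is added by move (a) or (c).
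2. For a specified $l\ne h$, the interval $I_l$ is arbitrary and the rest of the frame is anchored. Here $\beta=|\hat I_l|$, and some example must meet both $\hat I_h$ and $\hat I_l$.

For a candidate $B$, let $w(B)$ be the number of examples that meet $\hat I_h$ and satisfy $\rho_i(e)\le\max I_i$ for all $i\ne h$. The candidate is *retained* if it is separable and

$$m(B)\le D\min\{\beta,\,w(B)\}.\tag{3}$$

A box may be retained by several tubes. We count it once for each, with the direction of that tube. None of these definitions involves $g$.

**Proposition 12.** *The budgets of all tubes sum to $\tilde O(R^D)$. The retained boxes can be listed in $\tilde O(R^D)$ time.*

*Proof.* There are $\tilde O(R^{D-1})$ tubes of type 1, each with budget $R$. For type 2, there are $\tilde O(R^{D-2})$ anchored parts, and $\sum_{I_l}|\hat I_l|=O(N\log N)$. This proves the first claim. A tube of either type has $\tilde O(\beta)$ candidates, which can be listed in that time. Separability and (3) are checked by a constant number of range counts. □

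Before proving that these boxes cover all points, we need a way to remove links.

**Proposition 13.** *Let $(I_j)_{j\in S}$ be a frame with $p_j\in I_j$ for all $j\in S$. Suppose that for each short $j\in S$ there are $i\in S\setminus\{j\}$ and an example meeting both $\hat I_j$ and $\hat I_i$. Then the intervals can be shrunk, keeping $p_j\in I_j$, to give an anchored frame without links.*

*Proof.* While two dimensions are linked, replace the interval of one of them by the half containing the coordinate of $p$. A singleton cannot be split, so this process ends with no links.

Give each dimension $j$ that is short at the end a time, a partner $i$ and a witness example. If $j$ was halved, use the time of its last halving and the link that caused it. Otherwise use time 0 and the hypothesis. In both cases the witness meets the final $\hat I_j$. It also meets $\hat I_i$ as that interval stood at the time.

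Now build the final frame. Take the short dimensions $j$ in order of decreasing time, skipping any already added.

- If the partner $i$ is present, add $j$ by move (c). This is valid because halving never changes the long interval containing $I_i$.
- If $i$ is absent, it was not halved after the time of $j$, since it would otherwise have been added already. So the witness meets the final $\hat I_i$. Add $i$ and $j$ by move (b).

The remaining dimensions are long and are added by move (a). □

**Proposition 14.** *Every point lies in a retained box.*

*Proof.* Fix a point $p$, and call $|A(J,p)|$ the *weight* of an interval $J$. Weights do not increase on passing to subintervals.

Start with the box of long intervals containing $p$, and repeat the following step. Choose a dimension whose interval has the largest weight. If that dimension, or any short dimension, is isolated, stop. Otherwise replace the chosen interval by the half containing the coordinate of $p$.

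Let $B_0$ be the box at which this stops, and $W$ the largest weight of its intervals. An interval is halved only when it is a heaviest one. Hence

$$|A(\hat I_j,p)|\ge W\quad\text{for every short dimension } j \text{ of } B_0.\tag{4}$$

We now choose an isolated dimension $h$ of $B_0$, and a set $S$ to which Proposition 13 applies.

*Case 1: no short dimension is isolated.* Then the heaviest dimension chosen in the last step is long and isolated. Call it $h$, and let $S$ consist of all the others. Every short dimension is linked to a member of $S$. We will use type 1 and add $h$ by move (a).

In the remaining cases some short dimension is isolated. Let $l$ be the dimension halved last, and $B'$ the box just before that halving. Since the process did not stop at $B'$, every short dimension of $B_0$ has a link in $B'$. Links not involving $l$ are the same in $B'$ and $B_0$. Each interval of $B'$ is contained in the corresponding $\hat I_j$ of $B_0$.

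*Case 2: $l$ is the only isolated short dimension.* Take $h=l$, and let $S$ consist of all the others. Every short member of $S$ is linked in $B_0$ to another member. We will use type 1. A link of $h$ in $B'$ allows $h$ to be added by move (c).

Otherwise, choose a short dimension $h\ne l$ that is isolated in $B_0$. In $B'$, it is linked to $l$ and to nothing else.

*Case 3: in $B'$, $l$ is also linked to a dimension other than $h$.* Let $S$ consist of all dimensions except $h$. Every short member of $S$ is linked in $B'$ to another member. We will use type 1. The link between $h$ and $l$ allows $h$ to be added by move (c).

*Case 4: in $B'$, $l$ is linked only to $h$.* Then both $h$ and $l$ are isolated in $B_0$. Let $S$ consist of the other $D-2$ dimensions. Every short member of $S$ is linked in $B'$ to another member. We will use type 2. The link between $h$ and $l$ supplies an example meeting $\hat I_h$ and $\hat I_l$.

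In each case, apply Proposition 13 to the intervals of $B_0$ on $S$, and let $B$ be the resulting box. Shrinking creates no links, so $B$ is separable. It contains $p$ and is a candidate of a tube of the stated type.

It remains to check (3). Every interval of $B$ has weight at most $W$, so $m(B)\le DW$. The interval $\hat I_h$ has weight at least $W$, by the choice of $h$ in Case 1 and by (4) otherwise. Since $p_i\le\max I_i$ for all $i$, this gives $w(B)\ge W$. Finally, $\beta=R\ge W$ for type 1, and $\beta=|\hat I_l|\ge W$ for type 2, by (4). □

**Proposition 15.** *The retained boxes of a tube with budget $\beta$ have $O(\beta\log^2N)$ events in total.*

*Proof.* Let $h$ be the direction of the tube. Boxes of mass zero have no events. Group the others by the length of $I_h$ and by the power of two $\mu$ with $\mu\le m(B)<2\mu$. By (3), $\mu\le D\beta$. It suffices to show that each group has $O(\mu\log N)$ events.

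Within a group, the intervals $I_h$ are disjoint. Order the boxes by these intervals, and let $B_*$ be the last.

We first count thresholds. Fix an interval $J\subseteq I_j$ with $j\ne h$. Along the group, only the test in dimension $h$ changes, and it becomes weaker. So the sets $A(J,B)$ are nested, and they take at most $|A(J,B_*)|$ different nonempty values. An example splits at most $\log_2N$ intervals in each dimension. The number of different pairs $(J,A(J,B))$ with nonempty active set is therefore at most

$$\sum_{j\ne h}\ \sum_{J\subseteq I_j}|A(J,B_*)|\le m(B_*)\log_2N<2\mu\log_2N.$$

Each such pair has a single threshold $t$. Suppose it is an event in boxes $B_1,\dots,B_r$ of the group, listed in order. Then $t\le k(B_i^+)<t+2\mu$ for all $i$, so

$$k(B_r^+)-k(B_1^+)<2\mu.\tag{5}$$

These boxes have at least $r/2$ different intervals $\hat I_h$. Discard the first and the last of these. The rest are disjoint and lie strictly between the $h$-coordinates of $B_1^+$ and $B_r^+$. By (3), each is met by at least $\mu/D$ examples satisfying $\rho_i(e)\le\max I_i$ for all $i\ne h$. All these examples are covered by $B_r^+$ and not by $B_1^+$.

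Thus (5) gives $(r/2-2)\mu/D<2\mu$, that is, $r<4D+4$. The group has $O(\mu\log N)$ events. □

Propositions 6, 9, 12 and 15 together give the next result.

**Proposition 16.** *For any convex $g$, the maximum of $F$ over the admissible points of each retained box can be computed in $\tilde O(R^D)$ time in total.*

## 5 Computing the Hull

We now obtain the hull from $O(\log n)$ choices of $g$.

**Theorem 17.** *Fix $D\ge2$. For $n$ unweighted examples with real labels, the vertices of $\mathcal H$, with a predicate attaining each, can be computed in expected time $\tilde O(n^{D/2})$. The output is always correct.*

*Proof.* We compute the upper boundary. The lower boundary is obtained by negating the labels.

Cover the admissible points by *items*. For $D\ge3$, the items are the retained boxes that contain an admissible point, which suffice by Proposition 14. For $D=2$, they are the lines $p_1=x$ with $x$ admissible. Put the items in uniformly random order. Round $i=0,1,\dots$ processes the items in positions $2^i,\dots,2^{i+1}-1$. There are $O(\log n)$ rounds.

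At the start of a round, we have the upper boundary $f$ of the convex hull of $(0,0)$, $(n,Y)$ and the admissible profiles of all earlier items. Put $g=-f$, which is convex, and build the table of Proposition 6. Say that an item *exceeds at* $k$ if it has an admissible point $p$ with $k(p)=k$ and $F(p)>0$. Only such points can change the boundary.

Consider an item of round $i$ that exceeds at $k$. Among itself and the $2^i-1$ items of earlier rounds, it is the unique one with the highest profile at abscissa $k$. By symmetry, this has probability at most $2^{-i}$. The expected number of exceeding pairs (item, $k$) in the round is therefore at most $n+1$.

*Suppose $D\ge3$.* Proposition 16 identifies the exceeding boxes in $\tilde O(R^D)$ time. By (2), the admissible profiles of a box form a translate of the Minkowski sum of $D$ planar sets, each of size at most $R$. The hull of this sum is found in $\tilde O(R)$ time by computing the $D$ hulls and merging their edges by direction. Each vertex comes with an admissible point.

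Do this for every exceeding box of the round, and compute the new boundary from these vertices and the old ones. The expected cost is $\tilde O(nR)=\tilde O(R^3)$, which is within $\tilde O(R^D)$.

*Suppose $D=2$.* For each line of the round, explore the dyadic intervals of dimension 2, starting from $\{0,\dots,N-1\}$. At an interval $J$, one $\mathrm{cvx}$ query gives the maximum of $F$ over the admissible points of the line in $J$. If there is no such point, or the maximum is not positive, discard $J$. Otherwise, if the active set of $J$ is empty, report the point found. If it is nonempty, explore both halves of $J$.

This reports every profile of the line above $f$. The positions on the line with a given value of $k$ are consecutive and share one profile. They contain $O(\log N)$ maximal dyadic intervals, so each profile is reported $O(\log N)$ times. Every interval that is explored and not discarded contains a reported point.

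A line thus costs $\tilde O(1)$, plus $\tilde O(1)$ for each $k$ at which it exceeds. The round, including the update of $f$, takes $\tilde O(n)$ expected time. □

Combining Theorem 17 with Proposition 4 gives the result on predicate selection.

**Corollary 18.** *Fix $D\ge2$, and consider $n$ unweighted examples with two classes or one real target. In expected time $\tilde O(n^{D/2})$, one can list at most $2n+2$ conjunctions of $D$ thresholds that include an optimal one for every gain $G_\varphi$ and, with two classes, for $Acc^*$. In particular, an optimal axis-parallel box in $\mathbb R^d$, for fixed $d$, is found in expected time $\tilde O(n^d)$ plus $O(n)$ evaluations of $\varphi$.*

The two-sided Bernoulli log-likelihood ratio used in spatial scan statistics [13] is the entropy gain. The corollary therefore also maximizes that statistic exactly over all axis-parallel rectangles in $\tilde O(n^2)$ expected time.

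## 6 Two Limits

We first show that the restriction on the number of classes cannot simply be dropped. We use the following consequence of SETH for bounded-error randomized algorithms [12, 19]. For every $\varepsilon>0$ there is a constant $C$ such that no such algorithm decides, in $O(q^{2-\varepsilon})$ time, whether two lists of $q$ vectors in $\{0,1\}^d$, with $d\le C\log q$, contain an orthogonal pair with one vector from each list.

**Theorem 19.** *For conjunctions of two thresholds and $c$ classes, the most accurate predicate can be found in $\tilde O(c^2n)$ expected time. Under randomized SETH, for every $\varepsilon>0$ there is a constant $C'$ such that no algorithm finds a predicate of least entropy in $O(n^{2-\varepsilon})$ expected time on all inputs with $c\le C'\log n$. The same holds for the Gini index.*

*Proof.* For accuracy, try each pair of classes as the predictions on the two sides. When the two classes differ, relabel them $+1$ and $-1$, relabel the other classes 0, and maximize $s(p)$. When they are equal, all predicates perform alike.

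For the lower bound, let $a_1,\dots,a_q$ and $b_1,\dots,b_q$ be the vectors. Write $\mathbf 1$ for an all-ones vector, put $c=6d$, and define

$$u_i=(a_i,\ \mathbf 1-a_i,\ 0,\ -a_i,\ a_i-\mathbf 1,\ 0),\qquad v_j=(-b_j,\ 0,\ \mathbf 1-b_j,\ b_j,\ 0,\ b_j-\mathbf 1).$$

Put $u_0=v_0=0$ and $M=6dq$. Place examples at the following feature values, with the given nonnegative vectors of class counts:

- $M\mathbf 1$ at $(0,0)$;
- $\mathbf 1+u_i-u_{i-1}$ at $(i,0)$, and $\mathbf 1+v_i-v_{i-1}$ at $(0,i)$, for $1\le i\le q$;
- $M\mathbf 1-u_q-v_q$ at $(q+1,q+1)$.

Each class has $2M+2q$ examples, so $n=O(d^2q)$. Every nontrivial partition is induced by thresholds $(i,j)$ with $0\le i,j\le q$. Its two sides have class counts $\alpha\mathbf 1+\delta$ and $\alpha'\mathbf 1-\delta$, where $\delta=u_i+v_j$ and $M\le\alpha,\alpha'\le M+2q$.

The vector $\delta$ has $r$ entries $+1$, $r$ entries $-1$, and zeros elsewhere. Here $r=2d-2\,a_i\cdot b_j$ if $i,j\ge1$, and $r\le d$ otherwise. So $r=2d$ exactly for orthogonal pairs, and $r\le2d-1$ in all other cases.

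Weighting each side by its size, the Gini gain is $(2r/c)(1/\alpha+1/\alpha')$. The entropy gain is $r(\psi(\alpha)+\psi(\alpha'))$, where

$$\psi(\alpha)=(\alpha+1)\ln\Big(1+\frac1\alpha\Big)+(\alpha-1)\ln\Big(1-\frac1\alpha\Big)=\sum_{t\ge1}\frac{\alpha^{1-2t}}{t(2t-1)}\in\Big[\frac1\alpha,\frac1{\alpha-1}\Big].$$

Up to a factor independent of the partition, each gain therefore lies between $r/(M+2q)$ and $r/(M-1)$. Our choice of $M$ gives

$$\frac{2d}{M+2q}>\frac{2d-1}{M-1}.$$

Hence, if an orthogonal pair exists, every optimal predicate identifies one. An algorithm with expected time $O(n^{2-\varepsilon})$ would then decide the vector problem with bounded error in $O(q^{2-\varepsilon/2})$ time. □

The second limit concerns the exponent $D/2$ for regression.

**Proposition 20.** *Fix $D\ge3$ and $0<\varepsilon\le1/2$. If a conjunction of $D$ thresholds with least squared error can be found in $O(n^{D/2-\varepsilon})$ time, then a $D$-clique in a graph with $q$ vertices can be detected in $O(q^{D-2\varepsilon})$ time.*

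*Proof.* Number the vertices $1,\dots,q$. For $0\le x,y\le q$, let $\chi(x,y)$ be 1 if $x$ and $y$ are adjacent vertices, and 0 otherwise. For each $i<j$ and $1\le x,y\le q$, create an example with feature $i$ equal to $x$, feature $j$ equal to $y$, all other features 0, and label

$$\chi(x,y)-\chi(x-1,y)-\chi(x,y-1)+\chi(x-1,y-1).$$

This gives $L=\binom D2q^2$ examples. Put $M=D^2L$. Add $M$ examples with label 0 at the origin. Add $M$ more at $(q+1,\dots,q+1)$, with labels making $Y=0$. Then $n=O(q^2)$.

Every nontrivial partition is induced by some $\theta\in\{0,\dots,q\}^D$. The labels telescope to give $s=\sum_{i<j}\chi(\theta_i,\theta_j)$, which equals $\binom D2$ exactly when $\theta$ lists a clique.

The gain is $ns^2/(k(n-k))$, and both $k$ and $n-k$ lie in $[M,M+L]$. Since $\binom D2/(M+L)>(\binom D2-1)/M$, an optimal predicate lists a clique whenever there is one. □

The algorithms we know that detect cliques this quickly all rely on fast matrix multiplication [15]. Proposition 20 is evidence about the exponent for regression only. We prove no corresponding bound for two-class entropy.

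## 7 Related Work and Conclusion

The question studied here comes from [16]. Morishita and Sese [14] give pruning bounds for convex two-class selection functions, but a pruning bound does not by itself limit the running time. For accuracy and other linear objectives, rectangles are treated in [9, 3], and general $D$ follows from the weighted depth algorithm of [7].

Optimizing a convex function by probing an implicit hull was used for squared error in [2] and for entropy splits in [11]. See [10] for the general viewpoint. The case of an interval of a single feature was solved in [5]. For rectangles, Agarwal, Phillips and Venkatasubramanian [1] avoid an $O(n^4)$ exact search by giving a near-quadratic approximation. Corollary 18 reaches near-quadratic time exactly, for unweighted examples.

Several of our tools are borrowed. Separable boxes built on slabs of $\sqrt n$ ranks are due to Overmars and Yap [18]. Storing one crossing per dyadic interval follows Overmars and van Leeuwen [17]. The random rounds of Theorem 17 are in the style of Clarkson and Shor [8]. Section 6 adapts the usual reduction from orthogonal vectors to furthest pairs (see [20]) and the clique encoding of [6]. The new ingredients are the cover of Proposition 14 and the count of Proposition 15. They use the monotonicity of refinement to show that most thresholds $\tau$ are irrelevant in most boxes.

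For conjunctions of thresholds, then, two-class entropy and squared error can be optimized within the time bound known for accuracy, up to logarithmic factors. With logarithmically many classes, accuracy has a polynomial advantage under randomized SETH. The algorithm has not been implemented, and its logarithmic factors are large. We leave open the cases of a fixed number $c\ge3$ of classes, of arbitrary example weights, and of conjunctions under an existential quantifier, as in multiple-instance learning.
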